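# Fragmentation of the Active Set in the Variation Evolving Method with a Second-order State Constraint

Claude

*Autonomous unpublished manuscript*

(2027.01)

*Abstract:* **The Variation Evolving Method (VEM) treats a path constraint by solving for a multiplier on the set of times where the constraint is currently active. We ask whether this set acquires the structure of the optimal active set. The problems studied have one or two integrators, a control-energy cost plus a positive linear state cost, and a state bound that is active on one optimal boundary arc. The evolution always converges exponentially. For a first-order constraint and any Lipschitz initial control, the active set becomes a single arc. For a second-order constraint, no arc can grow while the structure of the active set stays the same. For a generic smooth, strictly feasible initial guess and every variation time $\tau$, we prove an alternative: either infinitely many structural changes or reversals of junction points have already occurred, or there is no arc and there are at least $ce^{\tau/2}-1$ contact points. For generic $C^1$ guesses the second statement holds unconditionally. An explicit inequality on the initial guess also guarantees that the structure never settles.**

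## I. INTRODUCTION

The solution of a state-constrained Optimal Control Problem (OCP) is usually described by its boundary arcs and touch points [1]. Multiple shooting needs this structure in advance, and so do recent multiple-arc methods [2]. The Variation Evolving Method (VEM) [3] instead lets a trajectory evolve in a variation time $\tau$. Zhang and Gao [4] extended it to path constraints. At each $\tau$ they find the set of times where the constraint is active, and solve an integral equation on it for the Karush-Kuhn-Tucker (KKT) multiplier. The method therefore depends on the shape of this set. When the trajectory converges to an optimum with one boundary arc, does the set become one arc?

Earlier results suggest that it should. In finite dimensions, gradient projection identifies the active constraints of a nondegenerate solution in finitely many steps [5]. Boundary arcs of optimal solutions are stable under perturbation of the data, under suitable nondegeneracy assumptions, for constraints of first order [6] and of second order [7]. The classic example of infinitely many touch points in an optimal solution has a constraint of third order [8].

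Less is known about the active sets of intermediate trajectories. Papadopoulos and Hintermüller [9] explain the mesh dependence of primal-dual active set iterations for obstacle problems by layer-by-layer peeling. The closest setting to ours is that of Müller [10], who constructs gradient flows above an obstacle in an $H^2$ metric and studies their regularity and long-time behavior. For a related elastic flow, he proves contact in finite time under a small-energy assumption [11]. We know of no earlier result on the growth of the number of contact components along such flows.

We show that the answer depends on the order of the constraint. For order one it is positive (Theorem 1). For order two it is negative, already for a strictly convex problem with a double integrator (Theorems 2 and 3). Two mechanisms are responsible. First, an arc pushes the neighboring part of the trajectory away from the constraint, so it cannot spread. Second, moving touch points deposit a multiplier that is smoother than the corresponding derivative of the initial guess, so generically they cannot flatten an interval.

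Section II defines the evolution and Section III proves these results. Sections IV and V give a qualitative extension to nonlinear systems, a chattering front and two examples. Section VI states what remains open. All results concern the evolution before discretization in $t$.

## II. PRELIMINARIES

### A. Problem definition

**Problem 1:** Let $q\in\{1,2\}$, let $t_f$ be fixed, and let $w\in C^\infty[0,t_f]$ satisfy $w_0:=\min w>0$. Minimize

$$J=\int_0^{t_f}\left(\tfrac12u^2+w(t)x\right)\mathrm dt \tag{1}$$

subject to

$$x^{(q)}=u,\qquad x(t)\ge0. \tag{2}$$

The derivatives of $x$ of order less than $q$ are prescribed at both ends, with $x(0)>0$ and $x(t_f)>0$. We assume that the optimal solution $\hat x$ vanishes on an interval of positive length.

Let $H=H_0^q(0,t_f)$, with $\langle\phi,\psi\rangle=\int\phi^{(q)}\psi^{(q)}\mathrm dt$. Its norm is the $L^2$ norm of the control variation. Let $\mathbb A$ be the affine space of $H^q$ functions satisfying the boundary conditions, and let $\mathbb D=\{x\in\mathbb A:x\ge0\}$. The initial guess is $\tilde x\in\mathbb D$, with control $\tilde u$. The *active set* is

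$$\mathbb T_\tau=\{t:x(t,\tau)=0\}.$$

### B. The evolution and its multiplier

We take the gain $K=1$, since another constant gain only rescales $\tau$. The Feasibility-preserving Evolution Optimization Problem of [4, Eqs. (34), (53), (54)] selects $\xi=\partial x/\partial\tau$ as the solution of

$$\min\left\{J'(x)\xi+\tfrac12\|\xi\|^2:\ \xi\in H,\ \xi\ge0\text{ on }\mathbb T_\tau\right\}. \tag{3}$$

The admissible set in (3) is the tangent cone of $\mathbb D$ at $x$. Indeed, adding $\varepsilon t^q(t_f-t)^q$ to any of its elements gives a feasible direction. Thus $-\xi$ is the element of least norm in $\partial\Phi(x)$, where $\Phi=J$ on $\mathbb D$ and $\Phi=+\infty$ elsewhere. The following standard result applies to every $\tilde x\in\mathbb D$.

**Lemma 1** [12, Chapters III and IV]: Let $\Phi$ be proper, lower semicontinuous and 1-strongly convex on a Hilbert space. From each point of the domain of $\partial\Phi$ there is a unique Lipschitz solution of $\mathrm dx/\mathrm d\tau\in-\partial\Phi(x)$, and it is the limit of the implicit Euler scheme. Its right derivative exists everywhere and is minus the least-norm element of $\partial\Phi(x)$. This derivative is right-continuous, and is continuous outside a countable set. The distance between two solutions decays at least like $e^{-\tau}$.

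We call the continuity times of $\xi$ *regular*. The quantity $r(\tau)=\|\xi\|$ is the $L^2$ residual of the costate-free optimality condition of [4]. Lemma 1 gives

$$\|x-\hat x\|\le e^{-\tau}\|\tilde x-\hat x\|,\qquad r(\tau)\le e^{-\tau}r(0). \tag{4}$$

It is convenient to use the variables

$$s=e^\tau,\qquad y=s\,x,\qquad v=\frac{\partial y}{\partial s}=x+\xi,\qquad \mathbb T(s)=\mathbb T_{\ln s}. \tag{5}$$

By (3), $v(\cdot,s)$ minimizes $J$ over the functions in $\mathbb A$ that are nonnegative on $\mathbb T(s)$.

**Lemma 2:** There are measures $\mu_s\ge0$ of uniformly bounded mass, supported in $\mathbb T(s)\cap\{v=0\}$, such that

$$(-1)^q\partial_t^{2q}v=\mu_s-w, \tag{6}$$

$$(-1)^q\partial_t^{2q}y=(-1)^q\tilde u^{(q)}-(s-1)w+\nu_s,\qquad \nu_s=\int_1^s\mu_\sigma\,\mathrm d\sigma. \tag{7}$$

Moreover $\|v-\hat x\|\le r$, and at regular times $v=0$ on all of $\mathbb T(s)$.

**Proof:** We have $J'(v)\phi\ge0$ for each test function $\phi$ that is nonnegative on $\mathbb T(s)$. Equality holds if the support of $\phi$ avoids $\mathbb T(s)\cap\{v=0\}$. Hence $J'(v)$ is a nonnegative measure $\mu_s$ with the stated support. This is (6), and integration gives (7).

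By (4), the sets $\mathbb T(s)$ stay in a compact subset of $(0,t_f)$. Testing (6) with a cutoff function bounds the mass.

Let $\hat\mu$ be the multiplier of the stationary solution $\hat x$. Then

$$\langle v-\hat x,x-\hat x\rangle=-\int\hat x\,\mathrm d\mu_s-\int x\,\mathrm d\hat\mu\le0,$$

so $\|v-\hat x\|^2\le\langle v-\hat x,\xi\rangle$. Finally, if $s>1$ is regular and $t\in\mathbb T(s)$, then $y(t,\cdot)$ is differentiable at its minimum $s$. ∎

Integrating the multiplier in time is the device used for Hele-Shaw flow in [13].

The optimal active set is a single interval $[\hat a,\hat b]$. Indeed, on a gap between two zeros of $\hat x$, integration by parts in (6) would give $\int(\hat x^{(q)})^2=-\int w\hat x<0$.

### C. Phases and events

An *arc* is a component of $\mathbb T_\tau$ of positive length.

**Definition 1:** A *phase* is an open interval of variation times on which $\mathbb T_\tau$ consists of a fixed finite number of disjoint components $[a_i(\tau),b_i(\tau)]$. The endpoints are continuous, and each component is a point throughout or an arc throughout. The phase is *monotone* if each endpoint is a monotone function.

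**Definition 2:** The evolution *settles* if some interval $(\tau_0,\infty)$ is a phase. It has *finitely many events* on $[0,\tau]$ if this interval, apart from finitely many times, is covered by finitely many monotone phases.

Thus an event is a change of structure or a reversal of a junction point.

## III. THE ACTIVE SET ALONG THE EVOLUTION

### A. A counting inequality

The first lemma uses the bump functions familiar from lower bounds for quadrature formulas [14]. Put $\beta_1=1/12$ and $\beta_2=1/720$.

**Lemma 3:** If an open interval $I\subset[\hat a,\hat b]$ contains only $n<\infty$ points of $\mathbb T_\tau$, then

$$(n+1)^q\,r(\tau)\ge w_0\sqrt{\beta_q}\,|I|^{q+1/2}. \tag{8}$$

**Proof:** These points divide $I$ into intervals $(t_i,t_{i+1})$ of lengths $h_i$. Set $\phi=\big((t-t_i)(t_{i+1}-t)\big)^q/(2q)!$ on each of them, and $\phi=0$ elsewhere. Then $\phi\in H$ and

$$\int\phi\,\mathrm dt=\|\phi\|^2=\beta_q\sum_i h_i^{2q+1}\ge\frac{\beta_q|I|^{2q+1}}{(n+1)^{2q}}.$$

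Both $\int\phi\,\mathrm d\mu_s$ and $\langle\hat x,\phi\rangle$ vanish. Lemma 2 gives

$$w_0\|\phi\|^2\le\int w\phi\,\mathrm dt=-\langle v-\hat x,\phi\rangle\le r\|\phi\|.\qquad∎$$

### B. First-order constraint

**Theorem 1:** Let $q=1$ and let $\tilde u$ be Lipschitz. For all large $\tau$ the active set is one arc $[a(\tau),b(\tau)]\subset[\hat a,\hat b]$. Its endpoints are continuous and monotone, and converge to $\hat a,\hat b$ with error $O(e^{-\tau})$. The multiplier is $w\,\mathrm dt$ on the arc plus atoms $m_a\delta_a+m_b\delta_b$, where

$$a\,m_a=\int_{\hat a}^{a}t\,w\,\mathrm dt,\qquad (t_f-b)\,m_b=\int_b^{\hat b}(t_f-t)\,w\,\mathrm dt. \tag{9}$$

**Proof:** Choose $\kappa_0\ge0$ with $\tilde x''\ge-\kappa_0w$. An implicit Euler step of length $h$ is a classical obstacle problem with right-hand side in $L^2$, so its solution is in $H^2$ [15]. Off the contact set, $(1+h)x_{n+1}''=x_n''+hw$. Almost everywhere on it, $x_{n+1}''=0$. By induction,

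$$x_n''\ge-\kappa_nw,\qquad 1+\kappa_n=\max\{1,(1+\kappa_0)(1+h)^{-n}\}.$$

Letting $h\to0$ shows that $x(\cdot,\tau)$ is convex for $\tau>\ln(1+\kappa_0)$. Its zero set is then connected. By (4) and (8), it is an arc $[a,b]$ for all $s\ge s_1$, with $s_1$ a sufficiently large regular time.

At regular times $v=0$ on $[a,b]$, so $\mu_s$ has the stated form with $m_b=-v_t(b+)\ge0$. Integration of (6) gives

$$x(t_f)=-m_b(t_f-b)+\int_b^{t_f}(t_f-t)w\,\mathrm dt.$$

The same identity holds for $\hat x$, where the atom vanishes because $\hat x\ge0$. Subtraction and symmetry give (9), and hence $[a,b]\subset[\hat a,\hat b]$ at regular times. It follows that $y_{tt}\ge(s-s_1)w$ outside $[\hat a,\hat b]$, so the inclusion holds for every $s\ge s_1$.

At regular times $v-\hat x$ is convex on $[b,t_f]$ and zero at both ends, and likewise on $[0,a]$. Thus $v\le0$ on $[\hat a,\hat b]$, and the arc can only expand. Therefore $y_{tt}\ge(s-s_1)w$ on $(b(s-),t_f)$, which makes $b$ left-continuous. It is right-continuous because $\{y=0\}$ is closed. The formula for $\mu_s$ extends to all times by right-continuity. Finally,

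$$s\,x(t_f)\ge(s-s_1)\int_b^{t_f}(t_f-t)w\,\mathrm dt=(s-s_1)\left(x(t_f)+\int_b^{\hat b}(t_f-t)w\,\mathrm dt\right),$$

so $\hat b-b=O(1/s)$. The endpoint $a$ is treated in the same way. ∎

### C. Second-order constraint: arcs do not grow

For the rest of Section III, $q=2$. By Lemma 2, $v(\cdot,s)$ is bounded in $W^{3,\infty}$. By compactness, $v$, $v_t$ and $v_{tt}$ are jointly continuous at $(t,s)$ whenever $s$ is regular.

**Lemma 4:** Fix $s$. Suppose that $v=v_t=v_{tt}=0$ at $b$, and that $\mu_s$ vanishes immediately to the right of $b$. Let $d$ be the next point of $\operatorname{supp}\mu_s\cup\{t_f\}$. Then $v>0$ on $(b,d)$ and $v_{ttt}(b+)>0$. The reflected statement holds on the left.

**Proof:** By (6), for $b<t\le d$,

$$\frac{6v(t)}{(t-b)^3}=v_{ttt}(b+)-\int_b^t\left(\frac{t-\eta}{t-b}\right)^3w(\eta)\,\mathrm d\eta.$$

The right side is strictly decreasing in $t$, and $v(d)\ge0$. ∎

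**Lemma 5:** During a phase, each arc is nonincreasing with respect to inclusion.

**Proof:** Near any time of the phase, a fixed open interval contains the arc and no other active point. At regular times $v$ vanishes on the arc. Since $v(\cdot,s)\in C^2$, Lemma 4 applies at both endpoints and gives $v\ge0$ on the whole interval. So $y$ is nondecreasing in $s$ there, and its zero set cannot grow. ∎

The gradual spreading of Theorem 1 is therefore impossible.

**Theorem 2:** Let $q=2$.

i) The evolution settles if and only if $\mathbb T_\tau\supset[\hat a,\hat b]$ at some finite $\tau$.

ii) Let $\tilde u$ be continuous and put $L=t_f-\hat b$. The evolution never settles if

$$Q[\tilde x]:=L^2\tilde x''(\hat b)+4L\,\tilde x'(\hat b)+6\,\tilde x(\hat b)>0. \tag{10}$$

**Proof:** i) Suppose that $(\tau_0,\infty)$ is a phase, and that at one of its times the arcs do not cover $[\hat a,\hat b]$. By Lemma 5, some open interval $I\subset[\hat a,\hat b]$ meets no arc afterwards. It then contains a bounded number of active points, which contradicts (4) and (8).

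Conversely, if $\mathbb T_\tau\supset[\hat a,\hat b]$, then $v=\hat x$ solves (3) with multiplier $\hat\mu$. The evolution continues along the straight segment to $\hat x$, with active set exactly $[\hat a,\hat b]$.

ii) Let $\psi=(t_f-t)^2(t-\hat b)$. On $(\hat b,t_f)$ we have $(v-\hat x)''''=\mu_s$. Both $\psi$ and $v-\hat x$ vanish at $t_f$ with their first derivatives. At $\hat b$ we have $(\psi,\psi',\psi'',\psi''')=(0,L^2,-4L,6)$, and $Q[\hat x]=0$. Four integrations by parts give

$$\frac{\mathrm d}{\mathrm ds}Q[y]=Q[v-\hat x]=\int_{(\hat b,t_f)}\psi\,\mathrm d\mu_s\ge0.$$

Thus $Q[y]>0$ for all $s$, whereas $y=0$ on $[\hat a,\hat b]$ would force $Q[y]=0$. ∎

### D. Second-order constraint: fragmentation

For $k\in\{0,1,2,\dots,\infty\}$, let $\mathbb U_k$ be the set of $C^k$ controls whose trajectories lie in $\mathbb A$ and are strictly positive. It is a nonempty open subset of a closed affine subspace of $C^k[0,t_f]$. A property is *generic* if it holds on a countable intersection of dense open subsets.

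**Theorem 3:** Let $q=2$ and $2\le k\le\infty$. For generic $\tilde u\in\mathbb U_k$ and every $\tau>0$, at least one of the following holds.

i) The evolution does not have finitely many events on $[0,\tau]$.

ii) The set $\mathbb T_\tau$ contains no arc, and its number of points $N(\tau)$, possibly infinite, satisfies

$$N(\tau)+1\ \ge\ \left(\frac{w_0^2(\hat b-\hat a)^5}{720\,r(\tau)^2}\right)^{1/4}\ \ge\ \left(\frac{w_0^2(\hat b-\hat a)^5}{720\,r(0)^2}\right)^{1/4}e^{\tau/2}. \tag{11}$$

For $k\in\{0,1\}$ and generic $\tilde u\in\mathbb U_k$, statement ii) holds for every $\tau$.

In view of Lemma 5, the task is to prevent a whole interval from reaching the constraint at one instant. We need two more lemmas. In both, $\tilde u\in C^k$ is feasible, $2\le k<\infty$, and $S>1$ is fixed. The functions $y_t$ and $y_{tt}$ are then Lipschitz in $(t,s)$ for $s\le S$. By (7), $y_{ttt}(\cdot,s)$ is continuous except at atoms of $\nu_S$.

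Let $M$ be the measure $\mu_s(\mathrm dt)\,\mathrm ds$ on $[0,t_f]\times[1,S]$, and let $\Sigma$ be its support. We have $y=y_t=0$ on $\Sigma$. By right-continuity, $\operatorname{supp}\mu_s\times\{s\}\subset\Sigma$ for every $s<S$. We use three terms.

- A compact planar set is *monotone* if $(t-t')(s-s')\ge0$ for all pairs of its points, or $(t-t')(s-s')\le0$ for all pairs.
- A *branch* is a bi-Lipschitz graph $t=c(s)$ over an open interval, along which $y_t=0$ and $y_{tt}>0$.
- A point of $\Sigma$ with $1<s<S$ is *ordinary* if, near it, $\Sigma$ is contained in a branch or in a line $t=\text{const}$.

**Lemma 6:** Suppose that $\Sigma$ is covered by finitely many monotone sets. Then the compact set $E$ of its nonordinary points has nowhere dense projections on both axes.

**Proof:** Suppose that a projection of $E$ contains an interval. We speak of case (s) or case (t) according to the axis.

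*Step 1: reduction to one curve.* Partition $E$ according to which of the monotone sets contain a point. Each part is a countable union of compact sets. By Baire's theorem, one of these compact sets projects onto a set containing an open interval $U$. Select one of its points over each element of $U$. This gives a monotone function $t=c(s)$ in case (s), or $s=\theta(t)$ in case (t).

Each monotone set either contains all the selected points or has positive distance from them. Hence, near a selected point, $\Sigma$ lies in the graph of the selected function with its jumps filled in.

This function is strictly monotone. An interval of constancy would give ordinary points in case (s). In case (t), it would make $M$ vanish near a point of its support, since lines $s=\text{const}$ have zero $M$-measure. Reflecting $t$ if necessary, we take the function to be increasing.

Call a selected point $(t,s)$ *typical* if the function is continuous there, $s\in(1,S)$ is regular, and $t$ is not an atom of $\nu_S$. All but countably many selected points are typical.

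*Step 2: $y_{tt}=y_{ttt}=0$ at typical points.* Suppose that $y_{tt}>0$ at a typical point. Nearby, the zeros of $y_t$ form a Lipschitz graph $t=c_*(s)$ that contains $\Sigma$ locally. At regular times,

$$c_*'=-v_t/y_{tt}. \tag{12}$$

If $v_t\ne0$ at a typical point of this graph, then $c_*$ is bi-Lipschitz near it and the point is ordinary, which is excluded. So $c_*'=0$ at all nearby typical points. In case (s), this makes $c$ locally constant. In case (t), the critical values of $c_*$, which form a null set, would cover an interval up to a countable set. Both are impossible. Hence $y_{tt}=0$, and then $y\ge0$ forces $y_{ttt}=0$.

*Step 3: $v=v_t=v_{tt}=0$ at typical points.* Lemma 2 gives $v=0$. For two typical points $(t,s)$ and $(t',s')$, and $j=1,2$,

$$\int_s^{s'}\partial_t^jv(t',\sigma)\,\mathrm d\sigma=-\partial_t^jy(t',s).$$

By Step 2, the right side is uniformly $O(|t'-t|)$, and is $o(|t'-t|)$ when $(t,s)$ is fixed. Suppose that $\partial_t^jv\ne0$ at a typical point. By continuity, the same two estimates hold for $|s'-s|$ at nearby typical points. In case (s), this contradicts the existence of a finite derivative of $c$ almost everywhere. In case (t), it makes $\theta$ locally Lipschitz with zero derivative almost everywhere, which contradicts strict monotonicity.

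*Step 4: contradiction.* Fix a typical point $(t_0,s_0)$.

In case (s), Steps 1 and 3 and Lemma 4 give $\delta>0$ such that $v(t,\sigma)>0$ for $c(\sigma)<t<t_0+\delta$ and almost all $\sigma$ near $s_0$. For $s_1$ slightly larger than $s_0$,

$$0=y(c(s_1),s_1)\ge\int_{s_0}^{s_1}v(c(s_1),\sigma)\,\mathrm d\sigma>0.$$

In case (t), the filled graph of $\theta$ is the graph of a continuous nondecreasing function $c$. For small $\delta$ and all $\sigma$ near $s_0$, the measure $\mu_\sigma$ vanishes on $(c(\sigma),t_0+3\delta)$, so $v_{tt}(\cdot,\sigma)$ is concave there.

Lemma 4 gives $v_{ttt}(t_0+,s_0)>0$. After reducing $\delta$, the inequality $v_{tt}(t_0+2\delta,\sigma)>v_{tt}(t_0+\delta,\sigma)$ holds at $s_0$, and hence near $s_0$. By concavity, $v_{ttt}(\cdot,\sigma)>0$ on $(c(\sigma),t_0+\delta)$. For typical points with $t$ slightly larger than $t_0$, Step 2 now yields

$$y_{ttt}(t,s_0)=-\int_{s_0}^{\theta(t)}v_{ttt}(t,\sigma)\,\mathrm d\sigma<0.$$

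Since $y=y_t=y_{tt}=0$ at $(t_0,s_0)$, this contradicts $y\ge0$. ∎

**Lemma 7:** Under the hypothesis of Lemma 6, $\nu_S$ has a $C^k$ density on a dense open subset of $(0,t_f)$.

**Proof:** Let $\Omega$ be the set of $t$ having a neighborhood over which $\Sigma$ is contained in finitely many disjoint branches. Over a compact interval that avoids the projection of $E$, finitely many branches and lines $t=\text{const}$ cover $\Sigma$. So Lemma 6 shows that $\Omega$ is open and dense.

The part of $M$ on a branch projects to a measure on the $t$ axis with density

$$\rho(c(s))=\mu_s(\{c(s)\})/|c'(s)|. \tag{13}$$

Let $\Omega_j\subset\Omega$ be the open set where all these densities are locally $C^j$. To prove that $\Omega_j$ is dense, it suffices to find in each branch a piece on which $\rho$ is $C^j$. We do this by induction on the order of smoothness.

*Step 1: the case $j=0$.* Take a branch. By Lemma 6, its time interval has a subinterval over which $\Sigma$ lies in finitely many disjoint graphs, each constant or a branch. Their masses are right-continuous. Choose a time at which the number of positive masses is largest. On an open interval $U$ just after it,

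$$\mu_s=\sum_{i=1}^nm_i(s)\delta_{c_i(s)},\qquad m_i>0,\qquad c_1<\dots<c_n.$$

After shrinking $U$, the given branch either carries no mass or is one of the $c_i$. Only the second case needs attention.

Let $v_0$ be the minimizer of $J$ on $\mathbb A$, and let $G$ be the Green function of $\mathrm d^4/\mathrm dt^4$ on $H$. Then

$$v=v_0+\sum_im_iG(\cdot,c_i),\qquad v(c_i)=0.$$

The matrix $(G(c_i,c_l))$ is a positive-definite Gram matrix, and $G$ is polynomial on each side of the diagonal. Thus the $m_i$ are $C^\infty$ functions of $\boldsymbol c=(c_1,\dots,c_n)$. On each of the $n+1$ intervals cut out by the $c_i$, we can write $v(t,s)=V(t,\boldsymbol c(s))$, where $V$ is $C^\infty$ and is defined for all $t\in(0,t_f)$.

By (12), each moving $c_i$ is $C^1$. Its derivative is nonzero because it is bi-Lipschitz. So (13) is continuous, and $\Omega_0$ is dense.

*Step 2: gain of two derivatives.* Suppose that $\Omega_j$ is dense, with $j\le k-2$. Choose $s_0\in U$ such that $c_i(s_0)\in\Omega_j$ for every moving $c_i$. Choose $s_-<s_0$ in $U$ so close to $s_0$ that the different $c_i$ have disjoint ranges on a neighborhood of $[s_-,s_0]$.

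For a moving $c_i$, the point $(c_i(s_0),s_-)$ is outside $\Sigma$. Near $c_i(s_0)$, the density of $\nu_{s_-}$ is therefore the sum of the densities of the branches lying before $s_-$, and is $C^j$. By (7), $y(\cdot,s_-)$ is $C^{j+4}$ there.

Let $V$ represent $v$ on the side towards which $c_i$ moves, and set

$$F(t,s)=y_t(t,s_-)+\int_{s_-}^sV_t(t,\boldsymbol c(\sigma))\,\mathrm d\sigma.$$

For $s$ near $s_0$, the point $c_i(s)$ lies on that side of $c_i(\sigma)$ for all $\sigma\in[s_-,s)$. Consequently

$$F(c_i(s),s)=0,\qquad F_t(c_i(s),s)=y_{tt}(c_i(s),s)>0.$$

If $\boldsymbol c$ is $C^l$ near $s_0$, then $F$ is $C^{\min(l+1,j+3)}$ near $(c_i(s_0),s_0)$. The implicit function theorem gives the same regularity to $c_i$. Iterating for all moving points together, we obtain $\boldsymbol c\in C^{j+3}$ near $s_0$. By (13), $\rho\in C^{j+2}$.

Thus $\Omega_{j+2}$ is dense, and so is $\Omega_{j+1}$. By induction $\Omega_k$ is dense. ∎

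**Proof of Theorem 3:** Inequality (11) follows from (4) and (8), so only the absence of arcs needs proof. If $y(\cdot,S)=0$ on an open interval $I$, then (7) gives

$$\tilde u''=(S-1)w-\nu_S\quad\text{on }I. \tag{14}$$

Let $k\le1$. For a rational interval $I$ and an integer $n$, consider the controls for which $\tilde u''$ is a measure of total variation at most $n$ on $I$. They form a closed nowhere dense subset of $\mathbb U_k$. Outside the union of these sets (14) is impossible, which proves the last assertion.

Now let $k\ge2$. Define $\mathbb B(n,I)$ as the set of feasible $\tilde u\in L^2$ for which there is $S\in[1,n]$ such that $y(\cdot,S)=0$ on $I$ and the corresponding $\Sigma$ is covered by $n$ monotone sets.

This set is closed in $L^2$. Indeed, along a convergent sequence of its elements, the functions $y$ converge uniformly by Lemma 1. Hence the measures $M=\partial_s\partial_t^4y+w$ converge as distributions. Along a subsequence the times $S$ converge, and the monotone sets, taken inside $[0,t_f]\times[1,n]$, converge in the Hausdorff metric. Their limits are monotone and cover the limiting support.

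For finite $k$, Lemma 7 and (14) show that a $C^k$ control in $\mathbb B(n,I)$ is $C^{k+2}$ on some interval. This is also clear if $S=1$. Controls that are $C^{k+2}$ on no interval are dense in $\mathbb U_k$. Thus $\mathbb B(n,I)\cap\mathbb U_k$ is nowhere dense.

Suppose that $\mathbb B(n,I)\cap\mathbb U_\infty$ had an interior point. Then $\mathbb B(n,I)$ would contain all smooth elements of a small ball in $\mathbb U_l$, for some finite $l\ge2$. Being closed, it would contain the whole ball, which has just been excluded. So the conclusion also holds for $k=\infty$.

Take $\tilde u\in\mathbb U_k$ outside all $\mathbb B(n,I)$ with $I$ rational. Suppose that there are finitely many events on $[0,\tau]$ and that $\mathbb T_\tau$ contains an arc. Let $S$ be the infimum of the times $s$ at which an arc is present.

The set $\mathbb T(S)$ itself contains an arc. Otherwise $S<e^\tau$, and an arc is present throughout a phase $(S,S+\delta)$. By Lemma 5 a fixed interval stays active as $s\downarrow S$, and by continuity it is active at $S$.

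Before $S$, apart from finitely many times, the active set lies on finitely many monotone graphs. Their closures cover $\Sigma$. Hence $\tilde u$ belongs to some $\mathbb B(n,I)$, a contradiction. ∎

**Remark 1:** For finite $k\ge2$, the proof applies to every $\tilde u\in\mathbb U_k$ that is $C^{k+2}$ on no interval.

**Remark 2:** Genericity cannot be omitted. Since $G>0$, we have $v_0<\hat x=0$ on $[\hat a,\hat b]$. Take a smooth $X\in\mathbb D$ whose zero set is this interval, and take $S>1$ close to 1. Then $y=SX-(S-s)v_0$ is strictly positive for $1\le s<S$ and solves the evolution. It lands on the whole optimal arc at $s=S$.

## IV. DISCUSSION

### A. Nonlinear systems

The argument for $C^1$ guesses does not depend on linearity. Consider a fixed-time OCP with smooth data, a scalar control, dynamics $\dot{\boldsymbol x}=\boldsymbol f_0(\boldsymbol x)+\boldsymbol f_1(\boldsymbol x)u$ and running cost $\ell(\boldsymbol x)+u^2/2$. Let the scalar constraint $C(\boldsymbol x)\le0$ have any order $q\ge2$. That is, $u$ first appears in its $q$th time derivative, with a nowhere vanishing coefficient.

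The evolution of [4, Eqs. (38), (88)] is

$$\frac{\partial u}{\partial\tau}=-u-\boldsymbol\gamma^{\mathrm T}\boldsymbol f_1,\qquad -\mathrm d\boldsymbol\gamma=\left(\ell_{\boldsymbol x}+(D\boldsymbol f_0+uD\boldsymbol f_1)^{\mathrm T}\boldsymbol\gamma\right)\mathrm dt+C_{\boldsymbol x}^{\mathrm T}\mathrm d\mu.$$

**Theorem 4:** Suppose that this evolution has a solution for which $\boldsymbol x$, $u$, $\boldsymbol\gamma$ and the mass of $\mu$ are bounded on bounded intervals of $\tau$. If $\tilde u\in C^1$ and $\tilde u'$ has bounded variation on no interval, then the active set never contains an arc. If also $\mu$ converges weakly, as $\tau\to\infty$, to a measure with infinite support, then the number of components of the active set tends to infinity.

**Proof:** Put $P=\boldsymbol\gamma^{\mathrm T}\boldsymbol f_1$. In its derivative the terms in $u$ cancel, and the term in $\mu$ vanishes because $C_{\boldsymbol x}\boldsymbol f_1=0$. Thus

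$$P_t=\boldsymbol\gamma^{\mathrm T}(D\boldsymbol f_1\,\boldsymbol f_0-D\boldsymbol f_0\,\boldsymbol f_1)-\ell_{\boldsymbol x}^{\mathrm T}\boldsymbol f_1.$$

This has bounded variation in $t$, locally uniformly in $\tau$. So does the $t$-derivative of

$$u-e^{-\tau}\tilde u=-\int_0^\tau e^{\sigma-\tau}P(\cdot,\sigma)\,\mathrm d\sigma.$$

On an arc, $u$ is a smooth feedback of $\boldsymbol x$ and hence is smooth in $t$. Then $\tilde u'$ would have bounded variation there. The last assertion holds because a weak limit of nonnegative measures supported on at most $n$ points is supported on at most $n$ points. ∎

### B. A chattering front

With infinitely many touch points, the local equations do allow an arc to advance. The following construction uses self-similarity in the manner of [8]. Let $w=1$ and define

$$\lambda+\lambda^{-1}=\frac{1+\sqrt{17}}2,\qquad\lambda\approx2.081,\qquad h=\lambda-1,\qquad p=\frac1{\lambda^2+\lambda+1}.$$

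Set $Y(\eta)=0$ for $\eta\le0$, and

$$Y(\eta)=\frac{(\eta-1)^2(\lambda-\eta)^2(\eta-1+p)}{120}\quad(1\le\eta\le\lambda),\qquad Y(\lambda\eta)=\lambda^5Y(\eta).$$

Continuity of $Y''$ at $\lambda$ is the identity $h+p=\lambda^3p$. Continuity of $Y'''$ reduces to $\lambda^4-\lambda^3-2\lambda^2-\lambda+1=0$, which holds for this $\lambda$. The jump of $Y''''$ there is $\big(\lambda(p-2h)-3h-p\big)/5<0$.

Hence $1-Y^{(5)}$ is a nonnegative measure supported on $\{Y=0\}$. The function $y=Y(t-s)\ge0$ therefore satisfies (6) and the complementarity conditions. Its arc $\{t\le s\}$ advances behind the touch points $s+\lambda^n$, $n\in\mathbb Z$. This is a solution of the local equations only, and it does not satisfy the boundary conditions of Problem 1.

## V. ILLUSTRATIVE EXAMPLES

Both examples have $t_f=4$ and $x(0)=x(4)=1$, and start from $\tilde x\equiv1$. Their optimal arc is $[1,3]$. Formulas are given on $[0,2]$ and extended by symmetry.

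**Example 1:** Let $q=1$ and $w=2$, so that $\hat x=(1-t)_+^2$. The constraint is first reached at $\tau=\ln(4/3)$. Substitution in (6) shows that afterwards

$$x(t,\tau)=(1-e^{-\tau})\,(a-t)_+^2,\qquad a=(1-e^{-\tau})^{-1/2}.$$

The active set is $[a,4-a]$. The multiplier has an atom of mass $a-1/a>0$ at each junction, although the optimal multiplier has none. The multiplier equation of [4] must therefore be read in the sense of measures even here.

**Example 2:** Let $q=2$, $w=72$ and $\dot x(0)=\dot x(4)=0$, so that

$$\hat x=4(1-t)_+^3-3(1-t)_+^4.$$

Since $Q[\tilde x]=6$, the evolution from $\tilde u\equiv0$ never settles. The same is true for all uniformly nearby continuous feasible controls.

Here $v_0=1-3t^2(4-t)^2$ and $r(0)^2=72^2\cdot4^5/720$, so the constant in (11) is $2^{-5/4}>0.42$. For a generic smooth guess near $\tilde u\equiv0$, as long as the number of events is finite,

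$$N(\tau)+1\ge0.4\,e^{\tau/2}.$$

By $\tau=20$, either infinitely many events have occurred, or the active set has more than 8800 components and none of them is an arc.

## VI. FURTHER COMMENTS

For $k\ge2$ we have not determined which alternative of Theorem 3 occurs. The front of Section IV.B is a reason not to dismiss alternative i). In either case, at least $ce^{\tau/2}-1$ junction curves, counted phase by phase, are needed to describe the active set up to time $\tau$. We do not claim that the exponent $1/2$ is sharp.

The loss of structure does not affect convergence of the trajectory, since (4) holds for every feasible guess. A discretized evolution also has at most as many active points as its grid. In case ii), inequality (11) shows that a grid resolving the exact active set at residual $r$ needs at least a constant times $r^{-1/2}$ points.

## VII. CONCLUSION

For Problem 1, the VEM recovers the optimal arc structure from every Lipschitz guess when the constraint has order one. When it has order two, the structure settles only if the entire optimal arc is active at a finite variation time, and inequality (10) rules this out. For generic smooth strictly feasible guesses, the active set either undergoes infinitely many events in finite time or splits into exponentially many points, while the trajectory converges exponentially to a solution with one arc.

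## REFERENCES

[1] R. F. Hartl, S. P. Sethi and R. G. Vickson, "A survey of the maximum principles for optimal control problems with state constraints," *SIAM Review*, vol. 37, pp. 181–218, 1995.

[2] E. Trélat and D. Mortari, "State-constrained optimal control with the theory of functional connections: squared slacks and junction exponents," arXiv:2611.13047, 2026.

[3] S. Zhang et al., "A variation evolving method for optimal control," arXiv:1703.10263, 2017.

[4] S. Zhang and J.-M. Gao, "Solve the general constrained optimal control problem with common integration method," arXiv preprint, February 2018.

[5] J. V. Burke and J. J. Moré, "On the identification of active constraints," *SIAM J. Numer. Anal.*, vol. 25, pp. 1197–1211, 1988.

[6] J. F. Bonnans and A. Hermant, "Stability and sensitivity analysis for optimal control problems with a first-order state constraint and application to continuation methods," *ESAIM: COCV*, vol. 14, pp. 825–863, 2008.

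[7] A. Hermant, "Homotopy algorithm for optimal control problems with a second-order state constraint," *Appl. Math. Optim.*, vol. 61, pp. 85–127, 2010.

[8] H. Robbins, "Junction phenomena for optimal control with state-variable inequality constraints of third order," *J. Optim. Theory Appl.*, vol. 31, pp. 85–99, 1980.

[9] I. P. A. Papadopoulos and M. Hintermüller, "Mesh-dependent iteration count growth in primal-dual active set strategies," arXiv:2607.26622, 2026.

[10] M. Müller, "On gradient flows with obstacles and Euler's elastica," arXiv:1903.00429, 2019.

[11] M. Müller, "The elastic flow with obstacles: small obstacle results," arXiv:2010.14112, 2020.

[12] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[13] C. M. Elliott and V. Janovský, "A variational inequality approach to Hele-Shaw flow with a moving boundary," *Proc. Roy. Soc. Edinburgh A*, vol. 88, pp. 93–107, 1981.

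[14] S. M. Nikol'skii, *Quadrature Formulae*. Hindustan Publishing, 1964.

[15] D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*. Academic Press, 1980.
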